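# Data Nets from Weighted Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the deterministic approximation algorithm of Effros and Schulman for $K$-clustering under $\ell_2^2$ distortion, and give a short, self-contained proof of their theorem. For $n$ points in $\mathbb{R}^d$, the resulting algorithm finds a codebook within a factor $1+\varepsilon$ of optimal in time $K^2(d/\varepsilon)^{O(d)}n+(d/\varepsilon)^{O(Kd)}$. Their "data net" is obtained from weighted medians and quantiles, with no partition of space and no search for the optimal distortion. The net is smaller than the original one, and the factor $\log\log n$ disappears from the running time.

## I Introduction

A familiar way to find a rough clustering is to draw data points at random, favoring those that the current centers serve badly [1, 2, 19]. The analysis of this procedure asks little of the randomness: some sample should land near any ball that carries a large share of the current distortion. In low dimension, points with this property can be found deterministically by computing medians. That observation is the basis of this paper.

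The problem is $K$-clustering under squared error, known also as $K$-means and as fixed-rate vector quantizer design. The input is a training set $\mathcal T$ of $n$ points in $\mathbb{R}^d$ with weights $p(x)>0$. A *codebook* is a set of at most $K$ *codewords* in $\mathbb{R}^d$. Its *distortion* is the weighted sum of squared distances from the training points to their nearest codewords. We write $\Delta$ for the least possible distortion, and seek a codebook of distortion at most $(1+\varepsilon)\Delta$, where $0<\varepsilon\le 1/2$.

We mention only the closest earlier work. Among randomized algorithms, that of Har-Peled and Mazumdar [14] runs in linear time for fixed $K$, $d$ and $\varepsilon$. It obtains a constant-factor solution by sampling and then reduces the input to a coreset. Har-Peled and Kushal [13] make the coreset size independent of $n$. Near-linear schemes for unrestricted $K$ in fixed dimension are also known; see [7].

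Among deterministic algorithms, that of Matoušek [16] takes time $O(n\log^K n)$ for fixed $K$, $d$ and $\varepsilon$, and that of [8] is polynomial in $n$ and $d$ for fixed $K$ and $\varepsilon$. Our subject is the theorem of Effros and Schulman [9], which states the running time

$$\mathrm{poly}(K)(d/\varepsilon)^{O(d)}\,n\log\log n+(d/\varepsilon)^{O(Kd)}. \tag{1}$$

Their proof estimates $\Delta$ by a $K$-center approximation and a binary search. It partitions space into cells with movable walls, and counts the cells by a five-case charging argument. It then places clouds of candidate codewords around the cell centroids, and analyzes the Voronoi regions of these points under a penalty function.

We keep the clouds and dispense with the estimate, the partition, the charging argument and the penalties. In their place we construct a small set of *markers* with one property: a spherical shell that contains no marker carries little distortion away from its boundary. The only outside algorithm we use is linear-time selection.

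Following [9], an *$\varepsilon$-data net* consists of a finite set $\mathcal Z\subset\mathbb{R}^d$, regions $\{A_z\}_{z\in\mathcal Z}$, and a map $\zeta:\mathbb{R}^d\to\mathcal Z$ with two properties.

1. *Additive:* every $z\in\mathcal Z$ satisfies $\sum_{x\in\mathcal T\cap A_z}p(x)\|x-z\|^2\le\varepsilon\Delta/K$.
2. *Multiplicative:* $\|x-\zeta(\mu)\|^2\le(1+\varepsilon)\|x-\mu\|^2$ whenever $\mu\in\mathbb{R}^d$ and $x\notin A_{\zeta(\mu)}$.

**Theorem 1** *An $\varepsilon$-data net of size at most*
$$N_0=e^{O(d)}(\sqrt d/\varepsilon)^d\log(1/\varepsilon)\,(K^2+K/\varepsilon)$$
*can be constructed deterministically in time*
$$O\big((K^2e^{O(d)}+Kd/\varepsilon)\,n+e^{O(d)}(K^4+K^3/\varepsilon^3)+N_0\big).$$

**Theorem 2** *From any $(\varepsilon/4)$-data net of size $N$, a codebook of distortion at most $(1+\varepsilon)\Delta$ can be found deterministically in time*
$$(1/\varepsilon)^{d+1}e^{O(d)}\,N\Big(n+K\tbinom NK\Big).$$

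These imply Theorems 1 and 2 of [9]. There the size bound is $(1/\varepsilon)^{d+1}e^{d\log d+O(d)}(K^4+K^2/\varepsilon^2)$, which dominates both $N_0$ and $e^{O(d)}(K^4+K^3/\varepsilon^3)$. The search time there is $(1/\varepsilon)^{d+1}e^{O(d)}(N^2n+N^{K+2})$, and the rescaling of $\varepsilon$ by a constant is left implicit.

The detailed bound that [9] summarizes as (1) contains a factor $e^{O(K\log K)}$ in its last term. One further step removes this factor, so that (1) holds as written for every $K$.

**Theorem 3** *A codebook of distortion at most $(1+\varepsilon)\Delta$ can be found deterministically in time*
$$K^2(d/\varepsilon)^{O(d)}\,n+(d/\varepsilon)^{O(Kd)}.$$

Section III derives the theorems from lemmas proved in Sections IV–VI.

## II Preliminaries

For a nonempty finite set $S$ and a region $A$, put

$$w_S(x)=p(x)\operatorname{dist}(x,S)^2,\qquad \rho(A,S)=\sum_{x\in\mathcal T\cap A}w_S(x),\qquad \rho(S)=\rho(\mathbb{R}^d,S).$$

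We write $\rho(A,z)$ for $\rho(A,\{z\})$. The weights $p(x)$ need not sum to one. If $G\subseteq\mathcal T$ has total weight $p(G)$ and centroid $\mu(G)$, then

$$\rho(G,z)=\rho(G,\mu(G))+p(G)\|\mu(G)-z\|^2. \tag{2}$$

Fix an optimal codebook $\{\mu_k^\star\}$ and the corresponding partition of $\mathcal T$ into at most $K$ nonempty clusters $V_k$.

Let $B(z,R)$ be the closed ball of radius $R$ about $z$. A *shell* is a set
$$\mathrm{Sh}(z;a,b)=\{y: a<\|y-z\|<b\},$$
where $a=0$ and $b=\infty$ are allowed. Throughout, $\kappa=5\sqrt d$. A *seed set* is a nonempty finite set $S$, of any size, with $\rho(S)\le400\kappa^2\Delta$.

Running times count arithmetic operations, square roots and comparisons, and all implied constants are absolute. Given $n$ weighted items with ordered keys, the first item at which the running total of weight reaches, or exceeds, a threshold can be found in $O(n)$ time by repeated median finding [4]. We call this *weighted selection*.

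## III Algorithms

### A Designing the Data Net

1. Find a seed set of $m=O(K^2)$ points (Lemma 2).
2. Extend it to a set $C$ of $m+O(dK/\varepsilon)$ markers (Lemma 3).
3. Output the cloud set $\mathcal Z$ of $C$, with precision $\delta=\varepsilon/(20\kappa)$ (Lemma 4).

**Proof of Theorem 1:** By Lemma 5, $\mathcal Z$ is an $\varepsilon$-data net. By Lemmas 3 and 4,

$$|\mathcal Z|\le e^{O(d)}(\sqrt d/\varepsilon)^d\log(1/\varepsilon)\,(m+K/\varepsilon). \tag{3}$$

The running time is the sum of those in Lemmas 2, 3 and 4. □

### B Searching the Data Net

Let $\mathcal Z$ be an $(\varepsilon/4)$-data net of size $N$. If $N\le K$, return $\mathcal Z$. Otherwise:

1. Form the cloud set $Y$ of $\mathcal Z$ with precision $\delta=\varepsilon/40$.
2. Divide $\mathcal T$ into at most $|Y|$ groups (Lemma 6). For each group $G$, record $p(G)$, $\mu(G)$ and $\rho(G,\mu(G))$.
3. Return a $K$-subset $S\subseteq\mathcal Z$ that minimizes the score $\sum_G\min_{s\in S}\rho(G,s)$.

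**Proof of Theorem 2:** As in [9], serve each cluster $V_k$ by $z_k=\zeta(\mu^\star_k)$. The two data net properties bound the resulting distortion by

$$\sum_k\Big[\rho(A_{z_k},z_k)+(1+\varepsilon/4)\rho(V_k,\mu_k^\star)\Big]\le(1+\varepsilon/2)\Delta .$$

This settles the case $N\le K$. Otherwise, Lemma 6 shows that the score of every $S$ lies between $\rho(S)$ and $(1+3\delta)^2\rho(S)\le(1+\varepsilon/4)\rho(S)$. The output therefore has distortion at most $(1+\varepsilon/4)(1+\varepsilon/2)\Delta\le(1+\varepsilon)\Delta$.

By Lemma 4, $|Y|\le(1/\varepsilon)^{d+1}e^{O(d)}N$, and Step 1 takes that much time plus $O(dN^2)$, where $N\le\binom NK$. Step 2 takes time $O(d|Y|n)$. By (2), each score takes time $O(dK|Y|)$. □

### C The $\varepsilon$-Approximate $K$-Clustering Algorithm

Procedure `refine` takes a seed set of at most $K+1$ points. It runs Steps 2 and 3 of Section III-A with parameter $\varepsilon/4$, and searches the resulting net as in Section III-B. The complete algorithm is as follows.

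1. Find $O(K^2)$ seeds (Lemma 2).
2. Replace them by a seed set of at most $K$ points (Lemma 7).
3. Run `refine`.

**Proof of Theorem 3:** For $m\le K+1$, bound (3) gives $N\le K(d/\varepsilon)^{O(d)}$, and hence
$$\tbinom NK\le(eN/K)^K\le(d/\varepsilon)^{O(Kd)}.$$
By Lemmas 3–5 and Theorem 2, `refine` returns a $(1+\varepsilon)$-optimal codebook in time

$$K(d/\varepsilon)^{O(d)}n+(d/\varepsilon)^{O(Kd)}. \tag{4}$$

Here powers of $K$ are absorbed by the last term, since $d/\varepsilon\ge2$. Steps 1 and 2 add $e^{O(d)}K^2n+(2d)^{O(Kd)}$. □

## IV Construction of the Data Net

### A Heavy Balls

The following lemma replaces random sampling. It is proved in Section VI-A.

**Lemma 1** *Let $w$ be nonnegative weights on $\mathcal T$ with total $W$, and let $r\ge1$. In time $e^{O(d)}(n\sqrt r+r^3)$ one can find a set $H$ of at most $r$ points such that every ball $B(y,R)$ of weight greater than $W/r$ satisfies $\operatorname{dist}(y,H)\le\kappa R$.*

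### B The Seeds

The next argument is a deterministic version of the analysis of adaptive sampling by Aggarwal, Deshpande and Kannan [1].

**Lemma 2** *In time $e^{O(d)}(K^2n+K^4)$ one can find a set $S$ of $O(K^2)$ points with $\rho(S)\le18\kappa^2\Delta$.*

**Proof:** Begin with any one-point set $S$. In each of $K$ rounds, apply Lemma 1 with weights $w_S$ and $r=9K$, and add the output to $S$. Updating the weights takes time $O(dKn)$ per round, so the size and time bounds hold.

Put $p_k=p(V_k)$ and $t_k=\operatorname{dist}(\mu_k^\star,S)$, and define $\sigma_k\ge0$ by $p_k\sigma_k^2=\rho(V_k,\mu_k^\star)$. Call $k$ *settled* if $t_k\le2\kappa\sigma_k$. A settled index stays settled. For $x\in V_k$ we have $\operatorname{dist}(x,S)^2\le2\|x-\mu_k^\star\|^2+2t_k^2$, so

$$\rho(S)\le2\Delta+2\sum_kp_kt_k^2\le9\kappa^2\Delta+2\sum_{k\text{ unsettled}}p_kt_k^2 .$$

Suppose $\rho(S)>18\kappa^2\Delta$. Then some unsettled $k$ has $p_kt_k^2>\rho(S)/(4K)$. By Markov's inequality, $B(\mu_k^\star,2\sigma_k)$ has $p$-weight at least $3p_k/4$. Its points are at distance at least $t_k-2\sigma_k\ge4t_k/5$ from $S$. Its $w_S$-weight is therefore at least $\frac{12}{25}p_kt_k^2>\rho(S)/(9K)$, and the next round settles $k$.

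If $\rho(S)>18\kappa^2\Delta$ still held after $K$ rounds, then $K$ indices would have been settled and another would be unsettled. This is impossible. □

### C The Markers

The second half of the following construction cuts the data into batches of equal distortion, a device also used for coresets in [5, 13].

**Lemma 3** *Given a seed set $S$ of $m$ points, one can find a set $C\supseteq S$ of $m+O(dK/\varepsilon)$ markers such that, for all $z\in\mathbb{R}^d$ and $0\le a<b\le\infty$,*

$$C\cap\mathrm{Sh}(z;a,b)=\emptyset\quad\Longrightarrow\quad\rho\big(\mathrm{Sh}(z;4a,b/\kappa),\,z\big)\le\frac{\varepsilon\Delta}{2K}. \tag{5}$$

*The running time is $O\big((dm+e^{O(d)}+dK/\varepsilon)n\big)+e^{O(d)}K^3/\varepsilon^3$.*

**Construction.** Apply Lemma 1 with weights $w_S$ and $r=1250K/\varepsilon$. Let $S'=S\cup H$, and number the points of $S'$ arbitrarily. The *label* of $x\in\mathcal T$ is the first point of $S'$ within distance $2\operatorname{dist}(x,S')$ of $x$.

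Order $\mathcal T$ by label, then by distance to the label, breaking ties by index. Let $r'=1600\kappa^2K/\varepsilon$. For each integer $1\le i\le r'$, the $i$th *quantile* is the first training point at which the running total of $w_{S'}$ reaches $i\rho(S')/r'$. Every run of consecutive points of weight greater than $\rho(S')/r'$ contains a quantile. Let $C$ consist of $S'$ and the quantiles.

**Proof of Lemma 3:** The weights and labels take time $O(d(m+r)n)$, and each quantile takes one weighted selection. For the call to Lemma 1, use $e^{O(d)}\sqrt r\le e^{O(d)}+r$. This gives the running time.

Suppose $\mathrm{Sh}(z;a,b)$ contains no marker, and let $Q=\mathcal T\cap\mathrm{Sh}(z;4a,b/\kappa)$. We may assume that $Q$ is nonempty.

*Case 1: $B(z,a)$ contains no point of $S'$.* Then $\operatorname{dist}(z,S')\ge b$. The set $Q$ lies in a ball $B(z,R)$ with $\kappa R<b$, so by Lemma 1 its $w_S$-weight is at most $\rho(S)/r$. Each $x\in Q$ has $\operatorname{dist}(x,S)\ge b-\|x-z\|\ge\frac45\kappa\|x-z\|$. Hence

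$$\rho(Q,z)\le\frac{25}{16\kappa^2}\cdot\frac{400\kappa^2\Delta}{r}=\frac{\varepsilon\Delta}{2K}.$$

*Case 2: $B(z,a)$ contains a point of $S'$.* Let $c$ be the first such point. Take $x\in Q$ and put $R=\|x-z\|$. The points of $S'$ in $B(z,a)$ are at distance between $3R/4$ and $5R/4$ from $x$. All others are at distance at least $b-R>4R$. So every $x\in Q$ has label $c$.

Let $x$ and $x'$ be the first and last points of $Q$ in the order. Any $q$ in the run from $x$ to $x'$ has label $c$, and so $\|x-c\|\le\|q-c\|\le\|x'-c\|$. Since $\|c-z\|\le a$,

$$a<\|x-z\|-2a\le\|q-z\|\le\|x'-z\|+2a<b.$$

Thus the run contains no marker, and its $w_{S'}$-weight is at most $\rho(S')/r'$. Each point of $Q$ is at most $4/3$ times as far from $z$ as from $S'$. Hence

$$\rho(Q,z)\le\frac{16}{9}\cdot\frac{400\kappa^2\Delta}{r'}\le\frac{\varepsilon\Delta}{2K}.\qquad\square$$

### D The Clouds

This step does not look at the training set. The clouds play the same role as in [9]. We place them only around a linear number of well-separated pairs [6], as is done for approximate Voronoi diagrams [3, 12]. The pairs come from the farthest-first order, as in [10, 15].

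**Lemma 4** *Let $C$ be a set of $M\ge1$ points and let $0<\delta\le1/10$. There is a "cloud set" $Y\supseteq C$ of size at most $Me^{O(d)}\delta^{-d}\log(1/\delta)$, computable in that time plus $O(dM^2)$, with the following property. If $y\in\mathbb{R}^d$, $c$ is a point of $C$ nearest to $y$, and $t=\|y-c\|$, then*

*(i) $\operatorname{dist}(y,Y)\le\delta t$, or*

*(ii) $C\cap\mathrm{Sh}(c;\delta t,t/\delta)=\emptyset$.*

**Construction.** Order $C$ as $c_1,\dots,c_M$, each time choosing a point farthest from those already chosen. Let $g_j$ be the distance from $c_j$ to its predecessors, with $g_1=\infty$. The $g_j$ are nonincreasing. The points $c_1,\dots,c_j$ are pairwise at least $g_j$ apart, and every later point is within $g_{j+1}$ of one of them.

For $i<j$, *link* $c_i$ and $c_j$ if $\|c_i-c_j\|\le6g_j$. Comparing volumes of balls shows that each $j$ has at most $13^d$ such $i$. The order and the links take time $O(dM^2)$.

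Let $\Gamma$ consist of the points of the lattice $\frac{\delta}{2\sqrt d}\mathbb{Z}^d$ in $B(0,2)$. Every point of $B(0,1)$ is within $\delta/4$ of $\Gamma$. The lattice cells centered on $\Gamma$ lie in $B(0,3)$, whose volume is $e^{O(d)}d^{-d/2}$. So $|\Gamma|\le e^{O(d)}\delta^{-d}$, and $\Gamma$ can be listed coordinate by coordinate in time $O(d|\Gamma|)$.

Let $Y$ be the union of $C$ and the clouds $u+2^iL\,\Gamma$, over all links, where $L$ is the length of the link, $u$ is either endpoint, and $i$ is any integer with $\delta\le2^i\le8/\delta$.

**Proof of Lemma 4:** The size and time bounds follow from the construction. Suppose (ii) fails. Among the points of $C$ farther than $\delta t$ from $c$, let $c'$ be nearest to $c$. Then $\ell=\|c-c'\|$ lies in $(\delta t,t/\delta)$.

Every point of $C$ is within $\ell/4$ of the prefix $\{c_j:g_j>\ell/4\}$. Choose $u$ and $u'$ in this prefix within $\ell/4$ of $c$ and $c'$ respectively. Their distance $L$ lies in $[\ell/2,3\ell/2]$, so they are linked. Since $\|u-c\|<\ell$, the choice of $c'$ forces $\|u-c\|\le\delta t$. Hence $\|y-u\|\le2t$.

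Choose $i$ with $2t\le2^iL<4t$. Then $\delta\le2^i\le8/\delta$, and the cloud $u+2^iL\,\Gamma$ has a point within $2^iL\delta/4\le\delta t$ of $y$. □

Section VI-B proves that markers and clouds together give a data net.

**Lemma 5** *If $C$ satisfies (5), then its cloud set $\mathcal Z$ with precision $\delta=\varepsilon/(20\kappa)$ is an $\varepsilon$-data net.*

## V From the Data Net to a Codebook

### A Grouping the Training Set

**Lemma 6** *Let $Y$ be the cloud set of a finite set $\mathcal Z$, with precision $\delta$. In time $O(d|Y|n)$ one can divide $\mathcal T$ into at most $|Y|$ groups with the following property. For each group $G$ and each nonempty $S\subseteq\mathcal Z$, a single $s\in S$ satisfies $\|x-s\|\le(1+3\delta)\operatorname{dist}(x,S)$ for all $x\in G$.*

**Proof:** For $x\in\mathcal T$, let $c$ be a nearest point of $\mathcal Z$, at distance $t$. Let $v(x)$ be a point of $Y$ within $\delta t$ of $x$ if there is one, and let $v(x)=c$ otherwise. Group the training points by $v(x)$. For the group of $v$, take $s\in S$ nearest to $v$.

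We have $\operatorname{dist}(x,S)\ge t$ and $\|x-s\|\le\operatorname{dist}(x,S)+2\|x-v\|$. This suffices when $\|x-v\|\le\delta t$. Otherwise $v=c$ and (ii) holds, which leaves two possibilities. If $\|s-c\|\le\delta t$, then $\|x-s\|\le(1+\delta)t$. If $\|s-c\|\ge t/\delta$, then $\operatorname{dist}(x,S)\ge t/\delta-t$, so $2\|x-v\|=2t\le3\delta\operatorname{dist}(x,S)$. □

### B Reducing the Number of Seeds

This step is needed only to remove the factor $e^{O(K\log K)}$. We recluster the weighted seeds, as in [11], inserting one at a time in the manner of iterative compression [20].

**Lemma 7** *From the set $S$ of Lemma 2, a seed set of at most $K$ points can be found in time $O(dK^2n)+(2d)^{O(Kd)}$.*

**Proof:** Move each training point, with its weight, to a nearest point of $S$. This gives a training set $q_1,\dots,q_m$ with $m=O(K^2)$. Write $\tilde\rho$ for its distortion function, and $\Delta_i$ for the optimal distortion of $q_1,\dots,q_i$.

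We build codebooks $U_i$ of distortion at most $2\Delta_i$ on $q_1,\dots,q_i$, starting from $U_1=\{q_1\}$. On the first $i+1$ points, $U_i\cup\{q_{i+1}\}$ has distortion at most $2\Delta_i\le2\Delta_{i+1}$. It is therefore a seed set for them, with at most $K+1$ points, and `refine` with $\varepsilon=1/2$ yields $U_{i+1}$. By (4), all these calls together take time $(2d)^{O(Kd)}$.

Put $\Lambda=18\kappa^2\Delta\ge\rho(S)$. By Minkowski's inequality, $\big|\sqrt{\rho(U)}-\sqrt{\tilde\rho(U)}\big|\le\sqrt\Lambda$ for every codebook $U$. Thus $\sqrt{\Delta_m}\le\sqrt\Delta+\sqrt\Lambda\le2\sqrt\Lambda$, and

$$\sqrt{\rho(U_m)}\le\sqrt\Lambda+\sqrt{2\Delta_m}\le4\sqrt\Lambda .$$

So $\rho(U_m)\le288\kappa^2\Delta$, and $U_m$ is a seed set for $\mathcal T$. □

## VI Proofs

### A The Heavy Ball Lemma

We combine the median recursion used for stabbing axis-parallel boxes (see [18]) with Vitali's greedy choice of disjoint balls. For other deterministic methods of locating a heavy ball, see [17].

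**Proof of Lemma 1:** Call a set *heavy* if its weight exceeds $W/r$. A recursive call receives a set $X\subseteq\mathcal T$ and coordinates $s_1,\dots,s_j$. The first call has $X=\mathcal T$ and $j=0$.

1. If $X$ is not heavy, stop.
2. If $j=d$, output the smallest ball about $s=(s_1,\dots,s_d)$ that contains a heavy subset of $X$, and stop.
3. Otherwise, let $s_{j+1}$ be a weighted median of coordinate $j+1$ over $X$. Let $X^-$ and $X^+$ be the parts of $X$ strictly below and strictly above it. Each has at most half the weight of $X$. Recurse on $(X;s_1,\dots,s_{j+1})$, on $(X^-;s_1,\dots,s_j)$, and on $(X^+;s_1,\dots,s_j)$.

Scan the output balls by increasing radius, keeping each one that is disjoint from those already kept. Let $H$ be the set of kept centers. The kept balls are heavy and disjoint, so $|H|\le r$.

*Correctness.* Let $B=B(y,R)$ be heavy. We follow a chain of calls in which $X\supseteq\mathcal T\cap B$ and $|s_i-y_i|\le R$ for all $i\le j$. In Step 3, follow the first call if $|s_{j+1}-y_{j+1}|\le R$. Otherwise $B$ lies strictly on one side of the median, and we follow the call for that side.

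The chain never stops in Step 1, so it ends at a point $s$ with $\|s-y\|\le\sqrt dR$. The ball output there has radius at most $\|s-y\|+R\le2\sqrt dR$. It meets a kept ball of no greater radius, possibly itself. The center of that ball is within $4\sqrt dR$ of $s$, and so within $\kappa R$ of $y$.

*Running time.* Consider the calls reached by fixing $j$ coordinates and halving $h$ times. Necessarily $j\le d$ and $h\le1+\log_2r$. A given training point enters at most one side of each halving, so it lies in at most $\binom{j+h}{j}$ of these calls. Expanding $(\frac14+\frac34)^{j+h}=1$ gives $\binom{j+h}{j}\le4^j(4/3)^h$. Summing over $j$ and $h$, each point lies in $O(4^d\sqrt r)$ calls.

By weighted selection, a call takes time $O(d|X|+d)$. Calls with empty $X$ are charged to their parents, so the recursion takes time $e^{O(d)}n\sqrt r$. The sets $X$ have total weight $O(4^d\sqrt r\,W)$ over all calls, and only heavy ones produce output. Hence there are $O(4^dr^{3/2})$ output balls. Sorting them and comparing each with at most $r$ kept balls takes time $e^{O(d)}r^3$. □

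### B The Additive and Multiplicative Properties

**Proof of Lemma 5:** For $z\in\mathcal Z$, let $t_z=\operatorname{dist}(z,C)$. Let $b_z$ be the least distance greater than $3t_z$ from $z$ to a marker, or $\infty$ if there is none. Define

$$A_z=\mathrm{Sh}(z;0,t_z/\kappa)\ \cup\ \mathrm{Sh}(z;12t_z,b_z/\kappa).$$

Neither $\mathrm{Sh}(z;0,t_z)$ nor $\mathrm{Sh}(z;3t_z,b_z)$ contains a marker. Two applications of (5) give the additive property.

For the multiplicative property, it suffices to find for each $\mu$ a point $z=\zeta(\mu)\in\mathcal Z$ such that

$$\mathrm{Sh}(z;h/2,4h/\varepsilon)\subseteq A_z,\qquad\text{where }h=\|\mu-z\|. \tag{6}$$

Indeed, if $\|x-z\|\le h/2$, then $\|x-z\|\le\|x-\mu\|$. If $\|x-z\|\ge4h/\varepsilon$, then $\|x-\mu\|\ge(1-\varepsilon/4)\|x-z\|$, and $(1-\varepsilon/4)^{-2}\le1+\varepsilon$.

Let $c$ be a marker nearest to $\mu$, at distance $t$, and apply Lemma 4 to $\mu$. Note that $\delta\le1/200$.

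*Case 1: (i) holds.* Take $z\in\mathcal Z$ with $h\le\delta t$. Then $t_z\ge t/2$, so $4h/\varepsilon\le t/(5\kappa)\le t_z/\kappa$. The first shell of $A_z$ gives (6).

*Case 2: (i) fails.* Then $t>0$ and (ii) holds. Let $I=C\cap B(c,\delta t)$, and let $a\le\delta t$ be the largest distance from $c$ to a point of $I$. All markers outside $I$ are at least $t/\delta$ from $c$.

We first find $z\in\mathcal Z$ with $2a\le\|z-c\|\le4a$. If $a=0$, take $z=c$. Otherwise, take any $y$ at distance $3a$ from $c$. Its nearest marker $c'$ belongs to $I$, and $\|y-c'\|\in[2a,3a]$. The diameter of $I$ lies in $[a,2a]$, so some marker is at distance between $a/2$ and $2a$ from $c'$. Thus (ii) fails for $y$, and (i) supplies a point $z\in\mathcal Z$ within $3\delta a\le a$ of $y$, as required.

The distances from $z$ to the points of $I$ lie between $\|z-c\|-a$ and $\|z-c\|+a$. They are therefore at most $5a$ and within a factor 3 of one another. All other markers are at distance at least $t/\delta-4a\ge t/(2\delta)>5a$ from $z$. Consequently

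$$t_z\le4\delta t,\qquad b_z\ge t/(2\delta),\qquad t/2\le h\le2t .$$

It follows that $12t_z\le t/4\le h/2$ and $b_z/\kappa\ge10t/\varepsilon\ge4h/\varepsilon$. The second shell of $A_z$ gives (6). □

## VII Discussion

### A The Role of the Optimal Codebook

The construction of the net refers to the optimal clusters only in Lemma 2, and there only through their weights, centers and mean squared radii. No estimate of $\Delta$ is needed, because every threshold is a fraction of a distortion that the algorithm has already computed. The number of markers is then bounded by construction. This is why no counterpart of the cell-counting argument of [9] is required.

### B Other Sources and Applications

Our theorems cover finite training sets with arbitrary positive weights. We have not treated the query model for continuous sources that is sketched in [9]. The net built here meets the original definition, so it can replace the original net in any application that uses only the additive and multiplicative properties.
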